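\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm d}
\newcommand{\D}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathsf A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fnor}{F^\tau_{\mathrm{nor}}}
\newcommand{\Mnor}{\mathcal M^\tau_{\mathrm{nor}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
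\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Strong Second-Order Theory beyond Decomposability:\\
Chords, Stratifications, and Generic Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouyang and Milzarek showed that, at local minimizers of strictly decomposable problems, the strong second-order sufficient condition (SSOSC) characterizes tilt stability and the invertibility of the semismooth Newton matrices. They assumed a tangent path property of the support set and a differentiability condition. We remove the second assumption. We replace the first by a chord property, which is necessary and sufficient for the equivalence to hold for all problems with a given support set and multiplier.

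We then dispense with decomposability. For every convex outer function that is definable in an o-minimal structure, we construct a curvature term from a finite stratification of the conjugate. If the multiplier is unique, the resulting SSOSC implies tilt stability and, for small proximal steps, invertibility. Under a strict constraint qualification it is also necessary for tilt stability, unless the multiplier lies in a negligible set. Under the same type of qualification, some quadratic test is exact outside a subset of codimension two of the graph of the subdifferential.

Finally, consider least squares regularized by any definable seminorm, with at least as many observations as the dimension of its kernel. For almost every design matrix, the Newton matrices at the solution are invertible and the solution map is locally Lipschitz for \emph{all} observations and all positive regularization parameters. Strict complementarity is never assumed.
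\end{abstract}

\section{Introduction}
This paper is concerned with the composite problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \psi(x):=f(x)+\vp(x),\qquad \vp=g\circ F,
\end{equation}
where $f:\R^n\to\R$ and $F:\R^n\to\R^m$ are of class $C^2$ and $g:\R^m\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and convex. Its stationary points can be computed from the zeros of Robinson's normal map \cite{Rob92},
\[
\Fnor(z):=\nabla f(\prox_{\tau\vp}(z))+\tau^{-1}(z-\prox_{\tau\vp}(z)).
\]
The semismooth Newton method \cite{QS93} for this equation reads
\begin{equation}\label{newton}
z^{k+1}=z^k-M_k^{-1}\Fnor(z^k),\qquad M_k\in\Mnor(z^k),
\end{equation}
where
\[
\Mnor(z):=\{\nabla^2f(\prox_{\tau\vp}(z))D+\tau^{-1}(I-D):D\in\partial\prox_{\tau\vp}(z)\}.
\]
Its local analysis needs bounded inverses $M_k^{-1}$. When strict complementarity fails, $\partial\prox_{\tau\vp}$ may be a large set for which no formula is known. Ouyang and Milzarek \cite{OM2} found a class of functions for which one quadratic inequality nevertheless controls the whole set. Their work leads to the following question.

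\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\emph{For which nonsmooth functions does a single quadratic inequality at the solution govern the invertibility of the matrices $M_k$, and when does that inequality hold automatically?}}}

\subsection{Related Works}
The SSOSC goes back to Robinson \cite{Rob80}. Its versions for second-order cone and semidefinite programs \cite{BR05,Sun06,CS08} contain a curvature term, and their analysis uses formulas specific to those cones. The theory in \cite{OM1,OM2} treats Shapiro's decomposable functions \cite{Sha03}, for which $g=\sigma_\cQ$ is a support function and $F(\bar x)=0$. The main equivalence \cite[Theorem~4.1]{OM2} requires a strict constraint qualification, the outer second-order tangent path ($\mathcal{OTP}$) property of $\cQ$, and differentiability of the proximity operator at certain nearby points. Examples in \cite{OM2} show that the geometric hypothesis cannot simply be omitted, but no necessary and sufficient condition is given.

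For general functions, stability has been characterized through generalized Hessians \cite{PR98} and through quadratic bundles or subspace containing derivatives \cite{Roc23,GO22,GO26}. These objects collect limits of derivatives from a whole neighborhood. The papers \cite{TW24,MTW25a,MTW25b} formulate an SSOSC through a second-order variational function, under additional assumptions on the outer function. For regularized least squares, Cui, Hoheisel, Nghia, and Sun \cite{CHNS} give a first-order stability test when the conjugate regularizer is $C^2$-cone reducible.

The genericity theorems \cite{BDL11,DIL16,VDFPD} show that tame problems are well behaved for almost all data. They discard the data at which strict complementarity fails, such as the breakpoints of a regularization path. The generalized Hessian formula of Lewis and Zhang \cite{LZ13}, which our curvature term resembles after conjugation, also assumes strict complementarity. Generic \emph{uniqueness} of solutions for all observations is known for lasso-type problems \cite{Tib13,AT19}. Its geometric precursor is the theorem of Ewald, Larman, and Rogers \cite{ELR70}.

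Two earlier ideas are central to our proofs: the comparison of all generalized Jacobians with one matrix in the semidefinite order, from \cite{OM2}, and the projection formula of Bolte, Daniilidis, Lewis, and Shiota \cite{BDLS07}.

\subsection{Contributions}
We first reduce the question to a property of $g$ alone, the existence of a \emph{tight curvature bound} (Theorem~\ref{thm:equiv}). The main results are as follows.
\begin{itemize}
\item \emph{The exact hypothesis for decomposable functions} (Theorem~\ref{thm:chord}). The SSOSC characterizes tilt stability for all strictly decomposable problems with support set $\cQ$ and multiplier $\bar\lambda$ if and only if $\cQ$ has the chord property at $\bar\lambda$. Here $\cQ$ is an arbitrary closed convex set. The differentiability assumption of \cite{OM2} is not needed.
\item \emph{A curvature term for every definable convex function} (Theorem~\ref{thm:strat}). It yields a sufficient condition whenever the multiplier is unique. Under a strict constraint qualification, the condition is also necessary for all multipliers outside a negligible set, however badly strict complementarity fails.
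\item \emph{Exactness outside codimension two} (Theorem~\ref{thm:codim}). A definable convex function has a tight curvature bound at all points of $\gph\partial g$ outside a set of dimension at most $m-2$. This dimension is sharp.
\item \emph{Automatic invertibility} (Theorem~\ref{thm:design}). Consider any definable convex regularizer and almost any design matrix. Then the Newton matrices are invertible for every loss with positive definite Hessian, at every solution where the gradient of the loss is nonzero. For a seminorm whose kernel has dimension at most the number of observations, no solution is excluded. This covers isotropic total variation, overlapping group norms, and the nuclear norm.
\end{itemize}
The definable theory has two limitations. At exceptional multipliers our curvature term gives sufficiency only. Also, the stratification comes from an existence argument, although symmetry identifies suitable strata in Examples~\ref{ex:psd} and~\ref{ex:poly}.

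\subsection{Notation and Variational Tools}\label{sec:tools}
\emph{General notation.} We follow \cite{RW}. The range of a matrix is $\cR(\cdot)$, $\Pi_C$ is the projection onto $C$, and $\iota_C$, $\sigma_C$ are the indicator and support functions. For a Lipschitz mapping, $\partial_B$ and $\partial$ denote the Bouligand and Clarke Jacobians. A \emph{generalized quadratic} is a function
\[
\Gamma(w)=\ip{w}{Qw}+\iota_{\sA}(w),
\]
where $\sA$ is a subspace and $Q$ is symmetric with $\cR(Q)\subseteq\sA$.

\emph{Second-order tools.} The second subderivative $\rd^2\theta(\bar x|\bar v)$ is the lower epi-limit, as $t\downarrow0$, of
\[
\Delta_t^2\theta(w):=2t^{-2}[\theta(\bar x+tw)-\theta(\bar x)-t\ip{\bar v}{w}].
\]
If the full epi-limit exists, $\theta$ is twice epi-differentiable at $\bar x$ for $\bar v$. Throughout, $\theta$ denotes a proper lsc function that is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. We use three known facts.
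\begin{enumerate}[label=(F.\arabic*)]
\item\label{F1} The function $\theta$ is twice epi-differentiable if and only if the sets $t^{-1}(\gph\partial\theta-(\bar x,\bar v))$ converge as $t\downarrow0$. The limit is then $\gph\partial(\frac12q)$, where $q=\rd^2\theta(\bar x|\bar v)$ \cite[Theorem~13.40]{RW}.
\item\label{F2} Suppose that $\theta$ is \emph{globally} prox-regular with constant $\rho$, that is,
\[
\theta(x')\ge\theta(x)+\ip{v}{x'-x}-\tfrac\rho2\|x'-x\|^2
\]
for all $x'$ and all $(x,v)\in\gph\partial\theta$ near $(\bar x,\bar v)$. Let $\tau\rho<1$ and $\bar z=\bar x+\tau\bar v$. Then $p=\prox_{\tau\theta}$ is single-valued and Lipschitz near $\bar z$, and its Clarke Jacobians there are symmetric and positive semidefinite. The map $z\mapsto(p(z),\tau^{-1}(z-p(z)))$ parametrizes $\gph\partial\theta$ near $(\bar x,\bar v)$. Twice epi-differentiability is equivalent to directional differentiability of $p$ at $\bar z$, and then $p'(\bar z;a)$ is the unique minimizer of $\tau q+\|\cdot-a\|^2$. See \cite[13.37 and 13.45]{RW} and \cite[Proposition~2.3]{OM1}.
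\item\label{F3} Let $\bar v=0$. The point $\bar x$ is a \emph{tilt-stable} local minimizer of $\theta$ if and only if it is a local minimizer and $\partial\theta$ is strongly metrically regular at $\bar x$ for $0$. In that case uniform quadratic growth holds, and hence $\partial\theta$ is strongly monotone near $(\bar x,0)$ \cite{PR98,DL13}.
\end{enumerate}

\emph{Definability.} We fix an o-minimal structure on the real field, for instance the semialgebraic sets. We use $C^k$ cell decomposition, the fiber dimension formula, and the inequality $\dim(\overline X\setminus X)<\dim X$, with $\dim\emptyset=-\infty$. We also use the definable Sard theorem: the critical values of a definable $C^1$ map into a definable manifold $X$ form a set of dimension less than $\dim X$. See \cite{vdD,vdDM}. A property is \emph{generic} in $\R^N$ if it holds outside a definable set of dimension less than $N$. Such a set is nowhere dense and has measure zero. The last tool is the projection formula.
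\begin{enumerate}[label=(F.\arabic*),start=4]
\item\label{F4} Let $\pi:\R^m\to\R^m$ be definable and Lipschitz. There is a finite partition of $\R^m$ into definable $C^1$ manifolds $Y$ such that $\pi|_Y$ is $C^1$ and
\[
E\xi=\D(\pi|_Y)(z)\xi\qquad\forall\,z\in Y,\ \xi\in T_zY,\ E\in\partial\pi(z).
\]
\end{enumerate}
For scalar functions this is proved in \cite{BDLS07}. The formula persists under refinement of the partition, and the rows of $E$ are Clarke subgradients of the components of $\pi$. This gives the stated version.

\subsection{Organization}
Section~\ref{sec:bounds} introduces curvature bounds and proves the equivalence theorem. Section~\ref{sec:chord} treats strictly decomposable functions, and Section~\ref{sec:def} treats definable convex functions. Section~\ref{sec:design} contains the result on generic designs.

\section{Connecting Curvature Bounds and Generalized Jacobians}\label{sec:bounds}
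The following notion is a counterpart, in terms of monotonicity, of a lower bound on the strict second subderivative studied in \cite{OM1}.

\begin{defn}
A generalized quadratic $\Gamma$ is a \emph{curvature bound} for $\theta$ at $(\bar x,\bar v)$ if
\[
\liminf_{k\to\infty}\ t_k^{-2}\ip{v_k-v_k'}{x_k-x_k'}\ge\Gamma(w)
\]
whenever $(x_k,v_k),(x_k',v_k')\to(\bar x,\bar v)$ in $\gph\partial\theta$, $t_k\downarrow0$, and $(x_k-x_k')/t_k\to w$. For the convex function $g$ we only consider bounds $\Gamma\ge0$.
\end{defn}

\subsection{Two Basic Properties}
Let $\Gamma=\ip{\cdot}{Q\cdot}+\iota_\sA$ with $I+\tau Q\succ0$. We call $P:=\Pi_\sA(I+\tau Q)^{-1}\Pi_\sA$ the matrix \emph{associated} with $\Gamma$. Its range is $\sA$, and
\begin{equation}\label{conj}
\begin{aligned}
\ip{a}{Pa}&=\max_w\{2\ip aw-\|w\|^2-\tau\Gamma(w)\},\\
\|w\|^2+\tau\Gamma(w)&=\sup_a\{2\ip aw-\ip a{Pa}\}.
\end{aligned}
\end{equation}
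The maximum is attained only at $w=Pa$, and $\tau\Gamma(Pa)=\ip{Pa}{a-Pa}$. We will also use the elementary inequality
\begin{equation}\label{psd}
\ip h{Dh}\ge2\ip a{Dh}-\ip a{Da}\qquad(D\succeq0).
\end{equation}

\begin{lem}\label{lem:order}
In the setting of \ref{F2}, let $P$ be associated with $\Gamma$. Then $\Gamma$ is a curvature bound if and only if $D\preceq P$ for all $D\in\partial p(\bar z)$. In this case,
\begin{equation}\label{Dineq}
\ip{Dh}{h-Dh}\ge\tau\Gamma(Dh)\qquad\forall\,h,\quad\forall\,D\in\partial p(\bar z).
\end{equation}
\end{lem}
\begin{proof}
Let $\Gamma$ be a curvature bound and let $D=\lim_k\D p(z_k)$ with $z_k\to\bar z$. Given $h$, choose $t_k\downarrow0$ so fast that $(p(z_k+t_kh)-p(z_k))/t_k\to w:=Dh$. The corresponding points of $\gph\partial\theta$ give $\ip w{h-w}\ge\tau\Gamma(w)$. Therefore
\[
\ip h{Dh}\le2\ip hw-\|w\|^2-\tau\Gamma(w)\le\ip h{Ph}.
\]
The inequality $D\preceq P$ passes to convex combinations.

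Conversely, assume that $D\preceq P$ on $\partial p(\bar z)$. Then \eqref{psd} and \eqref{conj} give \eqref{Dineq}. Take sequences as in the definition and put $z_k=x_k+\tau v_k$, $z_k'=x_k'+\tau v_k'$. By the mean value theorem \cite[Proposition~2.6.5]{Cla}, $x_k-x_k'=D_k(z_k-z_k')$ with $D_k\in\conv\partial p([z_k,z_k'])$. These matrices are positive semidefinite and accumulate only in $\partial p(\bar z)$. Applying \eqref{psd} with $h=(z_k-z_k')/t_k$ gives, for every $a$,
\[
\|w\|^2+\tau\liminf_k t_k^{-2}\ip{v_k-v_k'}{x_k-x_k'}\ge2\ip aw-\ip a{Pa}.
\]
It remains to take the supremum over $a$.
\end{proof}

\begin{lem}\label{lem:convex}
Let $\theta$ be twice epi-differentiable with $q=\rd^2\theta(\bar x|\bar v)$, and let $\Gamma=\ip{\cdot}{Q\cdot}+\iota_\sA$ be a curvature bound. Then $q-\ip{\cdot}{Q\cdot}$ is convex, $q\ge\Gamma$, and
\[
\cK:=\{w\in\sA:q(w)=\Gamma(w)\}
\]
is a closed convex cone.
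\end{lem}
\begin{proof}
By \ref{F1}, any two points $(w,\mu)$, $(w',\mu')$ of $\gph\partial(\frac12q)$ satisfy $\ip{\mu-\mu'}{w-w'}\ge\Gamma(w-w')$. This graph contains $(0,0)$. Hence the proper lsc function $\phi=\frac12(q-\ip{\cdot}{Q\cdot})$ has a monotone subdifferential, whose domain lies in $\sA$. By \cite[Theorem~12.17]{RW}, $\phi$ is convex, and so $\dom\phi\subseteq\overline{\dom\partial\phi}\subseteq\sA$. Convexity and homogeneity give $\frac14\phi(w)=\phi(w/2)\le\frac12\phi(w)$, so $\phi\ge0$. The set $\cK$ is the zero set of $\phi$.
\end{proof}

\begin{defn}
We call $\cK$ the \emph{contact cone} of $\Gamma$. The bound is \emph{tight} if $\cK-\cK=\dom\Gamma$.
\end{defn}

We will repeatedly use the following observation. If a quadratic form is convex on a convex cone $S$, then it is nonnegative on $S-S$.

\subsection{A Chain Rule}
We return to \eqref{prob} and write
\[
\bar y=F(\bar x),\quad A=\D F(\bar x),\quad \bar v=-\nabla f(\bar x),\quad \bar z=\bar x+\tau\bar v.
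\]
It is enough that $\vp=g\circ F$ holds near $\bar x$, up to an additive constant.

\begin{assum}
We consider the following conditions.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} There is exactly one $\bar\lambda\in\partial g(\bar y)$ with $A^\top\bar\lambda=\bar v$.
\item\label{A2} The function $g$ is twice epi-differentiable at $\bar y$ for $\bar\lambda$.
\item\label{A3} The function $\vp$ is proper, lsc, and globally prox-regular at $\bar x$ for $\bar v$ with constant $\rho$, and $\tau\rho<1$.
\end{enumerate}
\end{assum}

Since $\partial g(\bar y)+N_{\dom g}(\bar y)=\partial g(\bar y)$, condition \ref{A1} implies
\begin{equation}\label{rcq}
N_{\dom g}(\bar y)\cap\ker A^\top=\{0\}.
\end{equation}
Thus $\vp$ is strongly amenable at $\bar x$. It is prox-regular and subdifferentially continuous, and $\partial\vp(x)=\D F(x)^\top\partial g(F(x))$ near $\bar x$ \cite[10.25 and 13.32]{RW}. In particular, \ref{A3} holds for small $\tau$ if $\vp$ is prox-bounded; see \cite[Section~2.2]{OM1}. For a generalized quadratic $\Gamma$ on $\R^m$ we set
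\[
H:=\sum_{i=1}^m\bar\lambda_i\nabla^2F_i(\bar x),\qquad
\Gamma_\vp(h):=\ip h{Hh}+\Gamma(Ah).
\]
If $\Gamma$ is a tight curvature bound for $g$ with contact cone $\cK$, the \emph{strict constraint qualification} is
\begin{equation}\label{scq}
A\R^n-\cK=\R^m.
\end{equation}

\begin{prop}\label{prop:chain}
Assume \ref{A1}--\ref{A3}. Let $\Gamma$ be a curvature bound for $g$ at $(\bar y,\bar\lambda)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The function $\Gamma_\vp$ is a curvature bound for $\vp$ at $(\bar x,\bar v)$, and $\rd^2\vp(\bar x|\bar v)\ge\Gamma_\vp$.
\item Suppose that $\Gamma$ is tight and \eqref{scq} holds. Then $\vp$ is twice epi-differentiable at $\bar x$ for $\bar v$, the bound $\Gamma_\vp$ is tight, and $\Gamma_\vp\ge-\rho\|\cdot\|^2$. The matrix $P$ associated with $\Gamma_\vp$ belongs to $\partial_B\prox_{\tau\vp}(\bar z)$.
\end{enumerate}
\end{prop}
\begin{proof}
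(a) Take sequences as in the definition of a curvature bound, and write $v_k=\D F(x_k)^\top\lambda_k$ with $\lambda_k\in\partial g(F(x_k))$. The multipliers are bounded, since otherwise a normalized subsequence would contradict \eqref{rcq}. Hence $\lambda_k\to\bar\lambda$ by \ref{A1}, and likewise $\lambda_k'\to\bar\lambda$. With $d_k=x_k-x_k'$, Taylor expansion at $x_k$ and at $x_k'$ gives
\[
\ip{v_k-v_k'}{d_k}=\ip{\lambda_k-\lambda_k'}{F(x_k)-F(x_k')}+\ip{d_k}{Hd_k}+o(\|d_k\|^2).
\]
This proves the first claim. Next, put $q=\rd^2g(\bar y|\bar\lambda)$ and $F_t(h)=(F(\bar x+th)-\bar y)/t$. Locally uniformly in $h$, we have $F_t(h)\to Ah$ and
\begin{equation}\label{quot}
\Delta_t^2\vp(h)=\Delta_t^2g(F_t(h))+\ip h{Hh}+o(1).
\end{equation}
Together with Lemma~\ref{lem:convex}, this yields $\rd^2\vp(\bar x|\bar v)(h)\ge\ip h{Hh}+q(Ah)\ge\Gamma_\vp(h)$.

(b) \textbf{Step 1: the second subderivative.} Fix $t_k\downarrow0$, $\eps\in(0,1)$, and $h$ with $q(Ah)<\infty$. Let $\Sigma\subset\R^m$ be a simplex with $0$ in its interior. By \eqref{scq}, its vertices can be written as $Ah_i-w_i$ with $w_i\in\cK$. By \ref{A2}, there are $w^k\to Ah$ and $w_i^k\to w_i$ along which $\Delta_{t_k}^2g$ converges to $q(Ah)$ and $q(w_i)$, respectively. For $e\in\Sigma$ with barycentric coordinates $\alpha_i$, set
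\[
h(e)=(1-\eps)h+\eps\sum_i\alpha_ih_i,\qquad
\Phi_k(e)=F_{t_k}(h(e))-(1-\eps)w^k-\eps\sum_i\alpha_iw_i^k.
\]
Then $\Phi_k(e)\to\eps e$ uniformly on $\Sigma$. For large $k$, the map $e\mapsto e-\Phi_k(e)/\eps$ sends $\Sigma$ into itself. Brouwer's theorem gives $e_k$ with $\Phi_k(e_k)=0$. Since $\Delta_{t_k}^2g$ is convex,
\[
\limsup_k\Delta_{t_k}^2g(F_{t_k}(h(e_k)))\le(1-\eps)q(Ah)+\eps\max_iq(w_i).
\]
Moreover, $\|h(e_k)-h\|\le\eps\max_i\|h_i-h\|$. A diagonal argument with $\eps\downarrow0$ and \eqref{quot} show that $\vp$ is twice epi-differentiable, with
\[
\rd^2\vp(\bar x|\bar v)(h)=\ip h{Hh}+q(Ah).
\]

\textbf{Step 2: tightness.} The contact cone of $\Gamma_\vp$ is $S=A^{-1}\cK$. Write a point of $\ri\cK$ as $A\hat h-\hat w$ with $\hat w\in\cK$. Then $A\hat h\in\ri\cK$. If $Ah\in\dom\Gamma$, it follows that $\hat h+th\in S$ for small $t$. Hence $S-S=\dom\Gamma_\vp$.

By \ref{A3}, $-\rho\|\cdot\|^2$ is also a curvature bound for $\vp$. Lemma~\ref{lem:convex} shows that $\Gamma_\vp+\rho\|\cdot\|^2$ is convex on $S$, and so it is nonnegative. In particular, $P$ is well defined.

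\textbf{Step 3: attainment.} Let $p=\prox_{\tau\vp}$. The set $\{a:Pa\in\ri S\}$ is open and nonempty, so it contains a closed ball $U$. For $a\in U$, the inequality $\rd^2\vp(\bar x|\bar v)\ge\Gamma_\vp$ is an equality at $Pa$. By \ref{F2} and \eqref{conj}, we get $p'(\bar z;a)=Pa$. Thus $(p(\bar z+ta)-\bar x)/t\to Pa$ uniformly on $U$. By the divergence theorem, the average of $\tr\D p$ over $\bar z+tU$ tends to $\tr P$. Consequently, some $D\in\partial_Bp(\bar z)$ has $\tr D\ge\tr P$. Lemma~\ref{lem:order} gives $D\preceq P$, and therefore $D=P$.
\end{proof}

\subsection{Equivalence between the Second-Order Conditions}
\begin{thm}\label{thm:equiv}
Assume \ref{A1}--\ref{A3}, and let $\Gamma$ be a curvature bound for $g$ at $(\bar y,\bar\lambda)$. Consider the following statements.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(SSOSC)} $\ip h{(\nabla^2f(\bar x)+H)h}+\Gamma(Ah)>0$ for all $h\ne0$.
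\item There is $\sigma>0$ such that
\[
D\nabla^2f(\bar x)D+\tau^{-1}D(I-D)\succeq\sigma D^2\qquad\forall\,D\in\partial\prox_{\tau\vp}(\bar z).
\]
\item The point $\bar x$ is a local minimizer and all matrices in $\Mnor(\bar z)$ are invertible.
\item The point $\bar x$ is a tilt-stable local minimizer.
\item The function $\rd^2\psi(\bar x|0)$ is strongly convex.
\item The expression in \textup{(i)} is nonnegative, and $\nabla^2f(\bar x)D+\tau^{-1}(I-D)$ is invertible for all $D\in\partial_B\prox_{\tau\vp}(\bar z)$.
\end{enumerate}
If $I+\tau H\succ0$, then \textup{(i)} implies \textup{(ii)--(iv)}. If $\Gamma$ is tight and \eqref{scq} holds, then all six statements are equivalent, without this extra restriction on $\tau$.
\end{thm}

Statement (v) does not refer to $\Gamma$. When the second subderivative is a quadratic form restricted to a convex cone, (v) is exactly the SSOSC of \cite{OM2}. Since $\Mnor$ is compact-valued and upper semicontinuous, (iii) bounds $\|M^{-1}\|$ uniformly for $M\in\Mnor(z)$ and $z$ near $\bar z$.

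\begin{proof}
In both situations the matrix $P$ associated with $\Gamma_\vp$ exists, so Lemma~\ref{lem:order} applies.

\textbf{(i)$\implies$(ii).} By compactness, $\ip w{\nabla^2f(\bar x)w}+\Gamma_\vp(w)\ge\sigma\|w\|^2$ for some $\sigma>0$. Insert $w=Dh$ and use \eqref{Dineq}.

\textbf{(i)$\implies$(iii).} Proposition~\ref{prop:chain}(a) gives $\rd^2\psi(\bar x|0)(h)>0$ for $h\neq0$, so $\bar x$ is a local minimizer \cite[Theorem~13.24]{RW}. Suppose that $Mh=0$, where $M\in\Mnor(\bar z)$ is built from $D$. Then $\ip{Dh}{Mh}=0$, and (ii) gives $Dh=0$. Hence $h=\tau Mh=0$.

\textbf{(iii)$\implies$(iv).} Clarke's chain rule gives $\partial\Fnor(\bar z)h\subseteq\Mnor(\bar z)h$ for all $h$. By his inverse function theorem \cite[Theorem~7.1.1]{Cla}, $\Fnor$ has a local Lipschitz inverse. By \ref{F2}, $\prox_{\tau\vp}\circ(\Fnor)^{-1}$ is a localization of $(\partial\psi)^{-1}$ at $(0,\bar x)$. Now apply \ref{F3}.

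From here on, $\Gamma$ is tight and \eqref{scq} holds. Write $\Gamma_\vp=\ip{\cdot}{Q\cdot}+\iota_\sA$, and let $S$ be its contact cone.

\textbf{(iv)$\implies$(v).} By \ref{F3}, $\sigma\|\cdot\|^2$ is a curvature bound for $\psi$ at $(\bar x,0)$ for some $\sigma>0$. Since $\psi$ is twice epi-differentiable, Lemma~\ref{lem:convex} applies.

\textbf{(v)$\implies$(i).} The quadratic form of $\nabla^2f(\bar x)+Q$ is strongly convex on $S$. It is therefore positive definite on $S-S=\sA$.

\textbf{(ii)$\implies$(i).} Take $D=P$, and use $\tau\Gamma_\vp(Pa)=\ip{Pa}{a-Pa}$ and $\cR(P)=\sA$.

\textbf{(i)$\iff$(vi).} The forward implication follows from (iii). Suppose that (vi) holds and (i) fails. Then $\Pi_\sA(\nabla^2f(\bar x)+Q)h=0$ for some nonzero $h\in\sA$. The vector $a=h-\tau\nabla^2f(\bar x)h$ satisfies $Pa=h$, so $a\ne0$. It also satisfies $\nabla^2f(\bar x)Pa+\tau^{-1}(a-Pa)=0$. This is a contradiction, because $P\in\partial_B\prox_{\tau\vp}(\bar z)$.
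\end{proof}

\section{The Exact Geometric Condition for $C^2$-Strictly Decomposable Functions}\label{sec:chord}
Let $\cQ\subseteq\R^m$ be closed and convex and let $\bar\lambda\in\cQ$. Put
\[
L:=\lin T_\cQ(\bar\lambda),\qquad V:=L^\perp=\aff N_\cQ(\bar\lambda).
\]
Following \cite{OM1,OM2}, $\vp$ is \emph{$C^2$-strictly decomposable} at $\bar x$ for $\bar\lambda$, with support set $\cQ$, if $g=\sigma_\cQ$, $F(\bar x)=0$, and
\begin{equation}\label{strict}
A\R^n-N_\cQ(\bar\lambda)=\R^m.
\end{equation}
Their SSOSC asks that $\nabla^2f(\bar x)+H$ be positive definite on $\aff(A^{-1}N_\cQ(\bar\lambda))=A^{-1}V$. This is statement (i) of Theorem~\ref{thm:equiv} with $\Gamma=\iota_V$.

\begin{defn}
The set $\cQ$ has the \emph{chord property} at $\bar\lambda$ if for every $\eps>0$ there are $C,\delta>0$ such that the following holds. For each unit vector $p\in L$, each $\lambda\in\cQ$ with $\|\lambda-\bar\lambda\|\le\delta$, and each $t\in(0,\delta]$, there is $s$ with
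\[
\|s-p\|\le\eps\qquad\text{and}\qquad\dist(\lambda\pm ts,\cQ)\le Ct^2.
\]
\end{defn}

Thus every nearby point of $\cQ$ is the midpoint of segments that are almost parallel to $L$ and lie in $\cQ$ up to a second-order error. Unlike a tangent path, the segment may change its direction with the scale $t$.

\begin{thm}\label{thm:chord}
The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $\cQ$ has the chord property at $\bar\lambda$.
\item The function $\iota_V$ is a curvature bound for $\sigma_\cQ$ at $(0,\bar\lambda)$.
\item Statements \textup{(i)--(vi)} of Theorem~\ref{thm:equiv}, with $\Gamma=\iota_V$, are equivalent whenever $\vp$ is $C^2$-strictly decomposable at $\bar x$ for $\bar\lambda$ with support set $\cQ$, \ref{A3} holds, and $\nabla f(\bar x)+A^\top\bar\lambda=0$.
\item For every quadratic $f$ on $\R^m$ with $\nabla f(0)=-\bar\lambda$ whose Hessian is positive definite on $V$, the origin is a tilt-stable local minimizer of $f+\sigma_\cQ$.
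\end{enumerate}
\end{thm}
\begin{proof}
Recall that $\lambda\in\partial\sigma_\cQ(y)$ if and only if $y\in N_\cQ(\lambda)$.

\textbf{(a)$\implies$(b).} Let $(y_k,\lambda_k),(y_k',\lambda_k')\to(0,\bar\lambda)$ in $\gph\partial\sigma_\cQ$, with $t_k\downarrow0$ and $(y_k-y_k')/t_k\to w$. Put $\beta_k=\ip{\lambda_k-\lambda_k'}{y_k-y_k'}\ge0$. We must show that $\beta_k/t_k^2\to\infty$ if $w\notin V$.

Set $p=\Pi_Lw/\|\Pi_Lw\|$ and $\eps=\|\Pi_Lw\|/(2\|w\|)$, and fix $R>0$. For large $k$, let $s_k$ be given by the chord property at the point $\lambda_k$ and the scale $Rt_k$. We test the normal $y_k$ against the projection of $\lambda_k+Rt_ks_k$ onto $\cQ$, and $y_k'$ against the projection of $\lambda_k-Rt_ks_k$. This gives
\begin{align*}
Rt_k\ip{y_k}{s_k}&\le CR^2t_k^2\|y_k\|,\\
-Rt_k\ip{y_k'}{s_k}&\le\ip{y_k'}{\lambda_k'-\lambda_k}+CR^2t_k^2\|y_k'\|
\le\beta_k+CR^2t_k^2\|y_k'\|.
\end{align*}
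The last step uses $\ip{y_k}{\lambda_k-\lambda_k'}\ge0$. We add the two estimates and divide by $t_k^2$. Since $y_k,y_k'\to0$,
\[
\liminf_k\beta_k/t_k^2\ge R(\ip wp-\eps\|w\|)=\tfrac12R\|\Pi_Lw\|.
\]
Now let $R\to\infty$.

\textbf{(b)$\implies$(c).} The quotients $\Delta_t^2\sigma_\cQ=2t^{-1}(\sigma_\cQ-\ip{\bar\lambda}{\cdot})$ increase to $\iota_{N_\cQ(\bar\lambda)}$ as $t\downarrow0$. Hence \ref{A2} holds, and $\iota_V$ is tight with $\cK=N_\cQ(\bar\lambda)$. Condition \eqref{strict} is then \eqref{scq}. By polarity it also gives $\ker A^\top\cap T_\cQ(\bar\lambda)=\{0\}$, and thus \ref{A1}. Apply Theorem~\ref{thm:equiv}.

\textbf{(c)$\implies$(d).} Take $F$ to be the identity.

\textbf{(d)$\implies$(a).} Let $\eps\in(0,1)$. We apply (d) to the quadratic with Hessian $I-2\eps^{-2}\Pi_L$. By \ref{F3}, $\partial(f+\sigma_\cQ)$ is monotone near $(0,0)$. So there is $\delta>0$ such that
\begin{equation}\label{mono}
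\ip{\lambda_+-\lambda_-}{d}\ge2\eps^{-2}\|\Pi_Ld\|^2-\|d\|^2,\qquad d:=y_+-y_-,
\end{equation}
whenever $y_\pm\in N_\cQ(\lambda_\pm)$, $\|y_\pm\|\le\delta$, and $\|\lambda_\pm-\bar\lambda\|\le3\delta$.

Let $p,\lambda,t$ be as in the definition of the chord property. Choose $s$ to minimize the convex function
\[
\phi(s):=\dist(\lambda+ts,\cQ)+\dist(\lambda-ts,\cQ)
\]
over the ball $\|s-p\|\le\eps$. By optimality, there are $y_\pm\in\delta\,\partial\dist(\cdot,\cQ)(\lambda\pm ts)$ such that $s$ minimizes $\ip d\cdot$ over this ball, where $d=y_+-y_-$. That is,
\begin{equation}\label{ball}
\ip ds=\ip dp-\eps\|d\|.
\end{equation}
Put $\lambda_\pm=\Pi_\cQ(\lambda\pm ts)$. Then $y_\pm\in N_\cQ(\lambda_\pm)$, $\|y_\pm\|\le\delta$, and $\|\lambda_\pm-\lambda\|\le2t$, so \eqref{mono} applies. The two subgradient inequalities, evaluated at $\lambda\in\cQ$, add up to
\[
\delta\phi(s)\le t\ip ds.
\]
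If $\phi(s)=0$, we are done. Otherwise $\ip ds>0$, and \eqref{ball} gives $\|\Pi_Ld\|\ge\eps\|d\|$. By \eqref{mono},
\[
\|d\|^2\le\ip{\lambda_+-\lambda_-}{d}\le4t\|d\|.
\]
Hence $\delta\phi(s)\le t\|d\|\|s\|\le8t^2$, and the chord property holds with $C=8/\delta$.
\end{proof}

It is shown in \cite[Sections~2 and~3.1]{OM2} that the $\mathcal{OTP}$ property gives $D\preceq\Pi_V$ for all $D\in\partial\prox_{\sigma_\cQ}(\bar\lambda)$. By Lemma~\ref{lem:order}, this is (b). Therefore the equivalences in (c) hold under assumptions (B.1) and (B.2) of \cite{OM2}, without their differentiability assumption (B.3).

One might expect the chord property to follow from Verdier regularity \cite{Ver76} of the natural stratification of $\cQ$. This is false.

\begin{example}\label{ex:verdier}
For $|u|,|a|\le\frac15$, let
\[
\gamma(u,a)=|a|\big(1+\sqrt{u^2+a^4}\big)+u^2+a^2.
\]
This is the maximum of the convex functions $\pm a(1+u\cos\vartheta+a^2\sin\vartheta)+u^2+a^2$, $\vartheta\in\R$. Let $\cQ$ be its epigraph and $\bar\lambda=0$, so that $L$ is the $u$-axis.

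Near the origin, the boundary of $\cQ$ consists of two analytic sheets and the analytic edge $a=0$. Verdier's condition holds along the edge, since $|\partial_u\gamma(u,a)-2u'|\le|a|+2|u-u'|$.

Now let $a\downarrow0$, $t=a^2$, and $\|s-(1,0,0)\|\le\frac12$. The symmetric second difference of $\gamma$ at $(0,a)$ with increment $t(s_1,s_2)$ equals
\[
2a^3\Big(\sqrt{1+s_1^2}-1\Big)+O(a^4).
\]
Since $\gamma$ is Lipschitz, the chord property would force this to be $O(t^2)=O(a^4)$. So the chord property fails.
\end{example}

\section{Second-Order Variational Properties of Definable Convex Functions}\label{sec:def}
In this section $g$ is proper, lsc, convex, and definable. We write
\[
p=\prox_g,\qquad\pi=\prox_{g^*}=I-p.
\]
The map $z\mapsto(p(z),\pi(z))$ is a definable bijection of $\R^m$ onto $\gph\partial g$. Bounded definable curves have one-sided limits, so $p$ is directionally differentiable. By \ref{F2}, condition \ref{A2} therefore holds everywhere, as is also noted in \cite{OM3}. In view of Example~\ref{ex:verdier}, we will build the stratification from $\pi$ rather than from the values of $g^*$ alone.

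We begin with a test for tightness. Take $\tau=1$. Every matrix $P$ with $0\preceq P\preceq I$ is associated with exactly one nonnegative generalized quadratic, namely
\[
\Gamma_P(w)=\ip w{(P^\dagger-I)w}+\iota_{\cR(P)}(w).
\]

\begin{lem}\label{lem:tight}
Let $0\preceq P\preceq I$ and suppose that $D\preceq P$ for all $D\in\partial p(z)$. Then $\Gamma_P$ is a curvature bound for $g$ at $(p(z),\pi(z))$. Its contact cone contains $Pa$ whenever $p'(z;a)=Pa$. In particular, it is tight if these vectors $a$ span $\R^m$.
\end{lem}
\begin{proof}
The first claim is Lemma~\ref{lem:order}. Let $q$ be the second subderivative and let $w=p'(z;a)=Pa$. By \ref{F2}, the function $t\mapsto t^2q(w)+\|tw-a\|^2$ on $(0,\infty)$ is minimal at $t=1$. Hence $q(w)=\ip w{a-w}=\Gamma_P(w)$.
\end{proof}

\subsection{The Curvature Term of a Stratum}
A \emph{smooth piece} is a definable $C^2$ submanifold $X\subseteq\dom\partial g^*$ such that $g^*|_X$ is of class $C^2$. Let $\lambda\in X$, $y\in\partial g^*(\lambda)$, and $T=T_\lambda X$. The point $\lambda$ minimizes $g^*-\ip y\cdot$ on $X$. Hence $\Pi_Ty$ is the gradient of $g^*|_X$ at $\lambda$, which implies
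\begin{equation}\label{normal}
\partial g^*(\lambda)-\partial g^*(\lambda)\subseteq T^\perp.
\end{equation}
Moreover, $(g^*-\ip y\cdot)|_X$ has a chart-independent Hessian at its critical point $\lambda$. We regard it as a positive semidefinite operator $B$ on $T$.

\begin{defn}
The \emph{curvature term} of $X$ at $(y,\lambda)$ is
\[
\Gamma^X_{y,\lambda}(w):=\sup_{s\in T}\{2\ip ws-\ip s{Bs}\}
=\ip{\Pi_Tw}{B^\dagger\Pi_Tw}+\iota_{T^\perp+\cR(B)}(w).
\]
\end{defn}

This function is nonnegative, and it vanishes exactly on $T^\perp$. Diagonalizing $B$ shows that the associated matrix, for $\tau=1$, is
\begin{equation}\label{PR}
P=I-R,\qquad R:=\Pi_T(I+B)^{-1}\Pi_T.
\end{equation}
The essential point of the next result is that the exceptional set does not depend on $y$.

\begin{prop}\label{prop:piece}
Let $X$ be a smooth piece. There is a definable, relatively closed set $Z\subset X$ with $\dim Z<\dim X$ such that the following holds for all $\lambda\in X\setminus Z$ and all $y\in\partial g^*(\lambda)$, where $z=y+\lambda$.
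\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $s\in T_\lambda X$ there is $\xi$ such that $\pi'(z;\xi)=s$ and $E\xi=s$ for all $E\in\partial\pi(z)$.
\item The function $\Gamma^X_{y,\lambda}$ is a curvature bound for $g$ at $(y,\lambda)$.
\item This bound is tight if $\dim\partial g^*(\lambda)=m-\dim X$.
\end{enumerate}
\end{prop}
\begin{proof}
Partition $\pi^{-1}(X)$ into finitely many definable $C^1$ manifolds $Y$, each contained in one member of the partition in \ref{F4}. Let $Z$ be the closure in $X$ of the set of all critical values of the maps $\pi|_Y:Y\to X$. By the definable Sard theorem, $\dim Z<\dim X$. Fix $\lambda\in X\setminus Z$ and $y\in\partial g^*(\lambda)$. Then $\pi(z)=\lambda$, so $z$ lies in some $Y$, and $\pi|_Y$ is a submersion at $z$.

(a) Given $s\in T=T_\lambda X$, choose a $C^1$ curve $z(t)$ in $Y$ with $z(0)=z$ such that $\lambda(t)=\pi(z(t))$ has velocity $s$ at $t=0$. Put $\xi=\dot z(0)$. Since $\pi$ is Lipschitz, $\pi'(z;\xi)=s$. By \ref{F4}, $E\xi=s$ for all $E\in\partial\pi(z)$.

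(b) Let $\chi$ be a local $C^2$ parametrization of $X$ with $\chi(0)=\lambda$, and write $\lambda(t)=\chi(u(t))$. Since $y(t)=z(t)-\lambda(t)$ belongs to $\partial g^*(\lambda(t))$, we have
\[
\nabla(g^*\circ\chi)(u(t))=\D\chi(u(t))^\top y(t).
\]
Differentiating at $t=0$ gives
\[
\nabla^2[(g^*-\ip y\cdot)\circ\chi](0)\,\dot u(0)=\D\chi(0)^\top\dot y(0).
\]
This says that $Bs=\Pi_T(\xi-s)$. Therefore
\begin{equation}\label{lift}
\Pi_T\xi=(I+B)s\qquad\text{and}\qquad R\xi=s.
\end{equation}
Let $E\in\partial\pi(z)$ and $a\in\R^m$. Since $E\succeq0$, \eqref{psd}, part (a), and \eqref{lift} yield
\[
\ip a{Ea}\ge2\ip a{E\xi}-\ip\xi{E\xi}=2\ip as-\ip s{(I+B)s}.
\]
Maximizing over $s\in T$ gives $E\succeq R$. Thus every element $I-E$ of $\partial p(z)$ is bounded above by the matrix $P$ in \eqref{PR}, and Lemma~\ref{lem:tight} applies.

(c) Each vector $\xi$ constructed in (a) satisfies $p'(z;\xi)=\xi-s=P\xi$. By \eqref{lift}, the projections of these vectors onto $T$ fill $T$.

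Next, let $a\in\partial g^*(\lambda)-y$. Then $\pi(z+ta)=\lambda$ for $t\in[0,1]$, and $a\in T^\perp$ by \eqref{normal}. Hence $p'(z;a)=a=Pa$. By the dimension hypothesis, these vectors span $T^\perp$. The two families together span $\R^m$, so Lemma~\ref{lem:tight} gives tightness.
\end{proof}

\begin{thm}\label{thm:strat}
Let $g$ be proper, lsc, convex, and definable. There is a finite partition of $\dom\partial g^*$ into smooth pieces with the following properties. Write $X(\lambda)$ for the piece containing $\lambda$, and set
\[
\mathcal E:=\{\lambda\in\dom\partial g^*:\dim\partial g^*(\lambda)<m-\dim X(\lambda)\}.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item At every $(y,\lambda)\in\gph\partial g$, the function $\Gamma^{X(\lambda)}_{y,\lambda}$ is a curvature bound. Consequently, under \ref{A1}, \ref{A3}, and $I+\tau H\succ0$, the condition
\begin{equation}\label{stratssosc}
\ip h{(\nabla^2f(\bar x)+H)h}+\Gamma^{X(\bar\lambda)}_{\bar y,\bar\lambda}(Ah)>0\qquad\forall\,h\ne0
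\end{equation}
implies statements \textup{(ii)--(iv)} of Theorem~\ref{thm:equiv}.
\item If $\lambda\notin\mathcal E$, this bound is tight for every $y\in\partial g^*(\lambda)$. Consequently, if $\bar\lambda\notin\mathcal E$ and \ref{A1}, \ref{A3}, and \eqref{scq} hold, then \eqref{stratssosc} is equivalent to each of \textup{(ii)--(vi)}.
\item The set $\mathcal E$ is negligible in the sense that $\prox_{g^*}(z)\notin\mathcal E$ for generic $z\in\R^m$.
\end{enumerate}
\end{thm}
\begin{proof}
By cell decomposition, any definable subset of $\dom\partial g^*$ is a finite disjoint union of smooth pieces. We apply this to $\dom\partial g^*$ and remove from each piece the set $Z$ of Proposition~\ref{prop:piece}. What remains of a piece is relatively open in it, so its curvature terms do not change. The union of the removed sets has smaller dimension, and we repeat the construction on that union. The process stops after at most $m+1$ rounds. Parts (a) and (b) now follow from Proposition~\ref{prop:piece} and Theorem~\ref{thm:equiv}.

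The set $\mathcal E$ is definable, and $\pi^{-1}(\lambda)=\lambda+\partial g^*(\lambda)$. The fiber dimension formula gives $\dim\pi^{-1}(\mathcal E\cap X)<m$ for each piece $X$. This proves (c).
\end{proof}

The partition depends only on $g$. Part (b) includes all points $y$ on the relative boundary of $\partial g^*(\lambda)$. For conic constraints, these are the points where strict complementarity fails in the sense that $y\notin\ri\partial g^*(\lambda)$.

\begin{cor}
A nonempty, closed, convex, definable set $\cQ$ has the chord property at $\Pi_\cQ(z)$ for generic $z\in\R^m$.
\end{cor}
\begin{proof}
Take $g=\sigma_\cQ$, $\bar\lambda=\Pi_\cQ(z)\notin\mathcal E$, and $y=0$. Then $B=0$, and $T^\perp=V$ by \eqref{normal}. The curvature term is $\iota_V$, so Theorem~\ref{thm:chord} applies.
\end{proof}

Symmetry can eliminate the exceptional set. Let $G$ be an invertible linear map with $g\circ G=g$ and $G^{-\top}X=X$. The transformation $(y,\lambda)\mapsto(Gy,G^{-\top}\lambda)$ preserves $\gph\partial g$ and the pairing between $y$ and $\lambda$. It therefore carries curvature bounds, contact cones, and curvature terms to their counterparts at the image point. Hence, if such maps act transitively on $X$, parts (b) and (c) of Proposition~\ref{prop:piece} hold at \emph{every} $\lambda\in X$.

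\begin{example}[Semidefinite programming]\label{ex:psd}
Let $g$ be the indicator of the positive semidefinite cone, and let $X$ consist of the negative semidefinite matrices of a fixed rank. Congruences act transitively on $X$, and the dimension condition in (c) holds. For $\lambda=-\mathrm{diag}(\Lambda,0)$ with $\Lambda\succ0$ and $y=\mathrm{diag}(0,Y)$, the Schur complement parametrization of $X$ gives $\ip s{Bs}=2\tr(Ys_{12}^\top\Lambda^{-1}s_{12})$. Therefore
\[
\Gamma^X_{y,\lambda}(w)=-2\ip\lambda{wy^\dagger w}\qquad\text{if }w_{11}=0\text{ and }w_{12}(\ker Y)=\{0\},
\]
and the value is $\infty$ otherwise. We recover the curvature term of Sun \cite{Sun06} without computing a generalized Jacobian.
\end{example}

\begin{example}[Nonnegative polynomials]\label{ex:poly}
Let $g$ be the indicator of the cone of nonnegative polynomials on $\R$ of degree at most $2d$, so that $m=2d+1$. Let $\delta_t$ be evaluation at $t$, and put $X=\{-\alpha\delta_t:\alpha>0,\ t\in\R\}$. Translations of the variable and positive scalings act transitively on $X$. For $\lambda=-\alpha\delta_t$, the set $\partial g^*(\lambda)$ consists of the nonnegative polynomials that vanish at $t$, and it has dimension $m-2$. For each such polynomial $y$ we obtain the tight bound
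\[
\Gamma^X_{y,\lambda}(w)=
\begin{cases}
\alpha\,w'(t)^2/y''(t)&\text{if }y''(t)>0\text{ and }w(t)=0,\\
0&\text{if }y''(t)=0\text{ and }w(t)=w'(t)=0,\\
\infty&\text{otherwise.}
\end{cases}
\]
This goes beyond decomposability. For $d=2$, $y(t)=t^4$, and $\lambda=-\delta_0$, the critical cone is $\{w:w(0)=0\}$. It is strictly larger than $\dom\Gamma^X_{y,\lambda}$, and hence larger than $\dom\rd^2g(y|\lambda)$. For a $C^2$-decomposable function, the critical cone equals the domain of the second subderivative \cite[Proposition~3.7]{OM1}.
\end{example}

\subsection{Exactness outside Codimension Two}
The pairs $(y,\lambda)$ with $\lambda\in\mathcal E$ may form a hypersurface in $\gph\partial g$. At most of its points a tight bound still exists, although it need not be the curvature term.

\begin{thm}\label{thm:codim}
Let $g$ be proper, lsc, convex, and definable. There is a definable set $Z\subset\R^m$ with $\dim Z\le m-2$ such that $g$ has a tight curvature bound at $(p(z),\pi(z))$ for all $z\notin Z$. For each $m\ge2$, this estimate is sharp.
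\end{thm}
\begin{proof}
Let $S$ be the set of points near which $p$ is not $C^1$. It is closed and definable, and $\dim S\le m-1$. For $z\notin S$, Lemma~\ref{lem:tight} applies with $P=\D p(z)$.

Let $Z_1$ be the set of points of $S$ near which $S$ is not a $C^1$ hypersurface. Then $\dim Z_1\le m-2$. The set $\mathcal G=\{(z,\D p(z)):z\notin S\}$ has dimension $m$, so $\dim(\overline{\mathcal G}\setminus\mathcal G)\le m-1$. Hence the set $Z_2$ of points over which $\overline{\mathcal G}\setminus\mathcal G$ has an infinite fiber also has dimension at most $m-2$. Put $Z=Z_1\cup Z_2$.

Let $z\in S\setminus Z$, and let $\nu$ be a unit normal to $S$ at $z$. The point $z$ has a basis of neighborhoods that $S$ divides into two connected parts. On each part, $\D p$ is bounded and continuous. The cluster set of $\D p$ at $z$ from either side is therefore nonempty and connected. It is also finite, so it consists of one matrix $D_\pm$. Integration along rays gives $p'(z;a)=D_\pm a$ whenever $\pm\ip\nu a>0$.

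By continuity of $p'(z;\cdot)$, the symmetric matrix $D_+-D_-$ vanishes on $\nu^\perp$. It is thus a multiple of $\nu\nu^\top$, and one of the two matrices, call it $P$, dominates the other. Since $S$ is a null set, \cite[Proposition~2.6.4]{Cla} gives $\partial p(z)a=\conv\{D_+a,D_-a\}$ for all $a$. Hence $D\preceq P$ for all $D\in\partial p(z)$. Since $p'(z;a)=Pa$ on a half-space, Lemma~\ref{lem:tight} provides a tight bound.

For sharpness we use the set $\cQ=\{\lambda\in\R^2:\lambda_2\ge\frac23|\lambda_1|^{3/2}\}$ from \cite{OM1,OM2}, with $\bar\lambda=0$. For $s$ near $(1,0)$, one of the points $\pm ts$ has distance at least $ct^{3/2}$ from $\cQ$, for some $c>0$ and all small $t$. So the chord property fails. By Theorem~\ref{thm:chord}, there is a quadratic $f$ with Hessian positive definite on $V$ such that the origin is not tilt stable for $f+\sigma_\cQ$. Then (v) holds and (iv) fails. By Theorem~\ref{thm:equiv}, $\sigma_\cQ$ has no tight bound at $(0,0)$.

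For $m>2$, take $g(y,y')=\sigma_\cQ(y)$ and add $\|y'-\bar y'\|^2$ to $f$. The same argument applies at $((0,\bar y'),0)$ for every $\bar y'\in\R^{m-2}$.
\end{proof}

A generic path of problems can cross a set of codimension one, but it avoids a set of codimension two.

\begin{cor}
Let $g$ be as in Theorem~\ref{thm:codim} and let $f:\R\times\R^m\to\R$ be of class $C^2$. For almost every $c\in\R^m$, statements \textup{(ii)--(v)} of Theorem~\ref{thm:equiv} are equivalent at every stationary point of $f(s,\cdot)-\ip c\cdot+g$, for every $s\in\R$.
\end{cor}
\begin{proof}
Here $F$ is the identity, so \ref{A1}, \ref{A3}, and \eqref{scq} hold. An exceptional $c$ must lie in the image of the null set $\R\times Z$, measured by $m$-dimensional Hausdorff measure, under the locally Lipschitz map $(s,z)\mapsto\nabla_xf(s,p(z))+\pi(z)$. This image has Lebesgue measure zero.
\end{proof}

The remaining hypotheses, which concern $F$, hold at all points after a generic shift.

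\begin{prop}
Let $g$ and the $C^2$ mapping $F$ be definable. For generic $u\in\R^m$, the following holds at every $x$ for which $y=F(x)+u$ lies in $\dom\partial g$. The map $\D F(x)^\top$ is injective on $\partial g(y)$. Moreover, $\D F(x)\R^n-\cK=\R^m$ for the contact cone $\cK$ of any tight bound at any pair $(y,\lambda)\in\gph\partial g$.
\end{prop}
\begin{proof}
Apply the construction in Theorem~\ref{thm:strat} to $g^*$. This partitions $\dom\partial g$ into pieces $X$ on which Proposition~\ref{prop:piece}(a) holds with $p$ in place of $\pi$. Let $u$ be a regular value of all the maps $(x,y)\mapsto y-F(x)$ on $\R^n\times X$. Then $\cR(\D F(x))+T_yX=\R^m$ whenever $y=F(x)+u\in X$. Injectivity follows from \eqref{normal}.

It remains to show that $T_yX\subseteq\cK$. Let $P$ be associated with the tight bound for $\tau=1$, and put $z=y+\lambda$. Proposition~\ref{prop:chain}(b), applied with the identity as inner mapping, gives $P\in\partial p(z)$. For $s\in T_yX$, Proposition~\ref{prop:piece}(a) then provides $\xi$ with $p'(z;\xi)=s=P\xi$. By Lemma~\ref{lem:tight}, $s\in\cK$.
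\end{proof}

\section{Uniform Invertibility for Generic Designs}\label{sec:design}
We now consider the convex problems
\begin{equation}\label{reg}
\min_{x\in\R^n}\ \ell(Wx)-\ip cx+g(x),\qquad W\in\R^{r\times n}.
\end{equation}
A \emph{loss} is any $C^2$ function $\ell:\R^r\to\R$ whose Hessian is positive definite everywhere. It carries the observations and the regularization parameter, and it need not be definable. We call a solution $\bar x$ of \eqref{reg} \emph{regular} if the following three properties hold.
\begin{itemize}
\item It is the only solution, and it is tilt stable.
\item For each $\tau>0$, all matrices in $\Mnor(\bar z)$ are invertible.
\item For each $\tau>0$, the iteration \eqref{newton} converges Q-superlinearly to $\bar z$ from all nearby starting points.
\end{itemize}

\begin{thm}\label{thm:design}
Let $g:\R^n\to(-\infty,\infty]$ be proper, lsc, convex, and definable.
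\begin{enumerate}[label=\textup{(\alph*)}]
\item Fix any $W$. For generic $c$, every solution of \eqref{reg} is regular, for every loss $\ell$.
\item Let $c=0$. For generic $W$ and every loss $\ell$, every solution $\bar x$ with $\nabla\ell(W\bar x)\ne0$ is regular.
\item Let $g$ be a seminorm with $\dim\ker g\le r$. For generic $W$, the problem
\[
\min_x\ \tfrac1{2\mu}\|Wx-b\|^2+g(x)
\]
has a regular solution for every $(b,\mu)\in\R^r\times(0,\infty)$. This solution is a locally Lipschitz function of $(b,\mu)$. For fixed $\tau$, the inverses of the Newton matrices at the solution are uniformly bounded when $(b,\mu)$ ranges over a compact subset of $\R^r\times(0,\infty)$.
\end{enumerate}
\end{thm}
\begin{proof}
We use \eqref{prob} with $F$ the identity and $f=\ell(W\cdot)-\ip c\cdot$. Then $H=0$, and \ref{A1}--\ref{A3} hold at every solution for every $\tau>0$. The multiplier is
\[
\bar\lambda=c+W^\top\bar\eta,\qquad\bar\eta=-\nabla\ell(W\bar x).
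\]

We first check that statement (i) of Theorem~\ref{thm:equiv}, for any curvature bound, makes $\bar x$ regular. That theorem gives tilt stability and invertibility, and convexity gives uniqueness. The definable Lipschitz map $\prox_{\tau g}$ is semismooth \cite{BDL09}, and $\nabla f$ is $C^1$. Hence
\[
\Fnor(z)-M(z-\bar z)=o(\|z-\bar z\|)
\]
uniformly in $M\in\Mnor(z)$. Since the inverses $M^{-1}$ are bounded near $\bar z$, superlinear convergence follows.

Take the partition from Theorem~\ref{thm:strat} and let $T=T_{\bar\lambda}X(\bar\lambda)$. Both terms in \eqref{stratssosc} are nonnegative. They vanish exactly on $\ker W$ and on $T^\perp$, respectively. Therefore \eqref{stratssosc} is equivalent to
\begin{equation}\label{transv}
\cR(W^\top)+T=\R^n.
\end{equation}
This condition involves the loss and the solution only through $\bar\lambda$.

(a) Let $c$ be a regular value of $(\eta,\lambda)\mapsto\lambda-W^\top\eta$ on $\R^r\times X$ for each of the finitely many pieces $X$. Such $c$ are generic. For them, \eqref{transv} holds at every point of $\dom\partial g^*$ that lies in $c+\cR(W^\top)$.

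(b) The map $(W,\eta)\mapsto W^\top\eta$ is a submersion wherever $\eta\ne0$. For each piece $X$, the set
\[
\Sigma_X=\{(W,\eta):\eta\ne0,\ W^\top\eta\in X\}
\]
is therefore a definable $C^2$ manifold. A generic $W$ is a regular value of all the projections $\Sigma_X\to\R^{r\times n}$. Fix such a $W$, a solution with $\bar\eta\ne0$, and any $a\in\R^n$. Choose $\dot W$ with $\dot W^\top\bar\eta=a$. By regularity, there is $\dot\eta$ such that $(\dot W,\dot\eta)$ is tangent to $\Sigma_{X(\bar\lambda)}$ at $(W,\bar\eta)$. This means that $a+W^\top\dot\eta\in T$, which proves \eqref{transv}.

(c) Since $\dim\ker g\le r$, a generic $W$ satisfies $\ker W\cap\ker g=\{0\}$ in addition to the conclusion of (b). The objective is then coercive, so a solution exists. By (b), it remains to treat the case $\bar\eta=0$, in which $\bar\lambda=0$.

We have $g=\sigma_\cQ$, where $\cQ$ is a neighborhood of the origin in $(\ker g)^\perp$. Thus $x\in\ker g$ whenever $\partial g(x)$ contains a sufficiently small vector. It follows that $\iota_{\ker g}$ is a curvature bound at $(\bar x,0)$. For this bound, statement (i) reads $\ker W\cap\ker g=\{0\}$. So $\bar x$ is regular in this case too.

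Local Lipschitz continuity follows from \ref{F3} and the implicit function theorem for strongly metrically regular generalized equations \cite[Section~3G]{DR14}. In particular, $\bar z$ depends continuously on $(b,\mu)$. Over a compact set of parameters, the Newton matrices at the solutions therefore form a compact set of invertible matrices. This gives the uniform bound.
\end{proof}

Part (c) applies to every regularizer of the form $g(x)=\sum_i\|K_ix\|$ with $\dim\ker g\le r$, with no independence condition on the matrices $K_i$. It includes noiseless observations and all breakpoints of all regularization paths. Definability cannot be omitted.

\begin{example}
Let $g$ be a norm on $\R^2$ whose unit circle is $C^1$ and contains a dense union of line segments. To construct one, let the tangent angle be a Cantor-type function of arclength that increases by $\pi$ over each half period. Then $g$ is $C^1$ away from the origin and locally linear on a dense open set. Hence $I\in\partial_B\prox_{\tau g}(x+\tau\nabla g(x))$ for all $x\ne0$. For \emph{every} $W\in\R^{1\times2}$, the singular matrix $\nabla^2f(\bar x)$ thus belongs to $\Mnor(\bar z)$ at every nonzero solution of \eqref{reg}.
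\end{example}

\section{Conclusion}
A tight curvature bound for the outer function, together with a strict constraint qualification, makes one quadratic inequality equivalent to tilt stability and to invertibility of the Newton matrices at a local minimizer. For strictly decomposable functions, the chord property is exactly the geometric hypothesis that this requires of the support set. For definable convex functions, a curvature bound is available everywhere from a stratification of the conjugate, and a tight one exists outside codimension two. In regularized least squares with a definable seminorm and enough observations, a generic design makes the inequality hold for all data at once. An efficient way to find the strata of a given regularizer remains open.

\begin{thebibliography}{99}\small
\bibitem{AT19} A. Ali and R. J. Tibshirani, The generalized lasso problem and uniqueness, \emph{Electron. J. Stat.} 13 (2019), 2307--2347.
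\bibitem{BDL09} J. Bolte, A. Daniilidis, and A. S. Lewis, Tame functions are semismooth, \emph{Math. Program.} 117 (2009), 5--19.
\bibitem{BDL11} J. Bolte, A. Daniilidis, and A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.} 36 (2011), 55--70.
\bibitem{BDLS07} J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota, Clarke subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007), 556--572.
\bibitem{BR05} J. F. Bonnans and H. Ram\'irez C., Perturbation analysis of second-order cone programming problems, \emph{Math. Program.} 104 (2005), 205--227.
\bibitem{CS08} Z. X. Chan and D. Sun, Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming, \emph{SIAM J. Optim.} 19 (2008), 370--396.
\bibitem{Cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{CHNS} Y. Cui, T. Hoheisel, T. T. A. Nghia, and D. Sun, Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates, preprint, 2024.
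\bibitem{DR14} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{DIL16} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016), 513--534.
\bibitem{DL13} D. Drusvyatskiy and A. S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, \emph{SIAM J. Optim.} 23 (2013), 256--267.
\bibitem{ELR70} G. Ewald, D. G. Larman, and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.
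\bibitem{GO22} H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, arXiv:2106.00519.
\bibitem{GO26} H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684.
\bibitem{LZ13} A. S. Lewis and S. Zhang, Partial smoothness, tilt stability, and generalized Hessians, \emph{SIAM J. Optim.} 23 (2013), 74--94.
\bibitem{MTW25a} B. S. Mordukhovich, P. Tang, and C. Wang, Characterizations of strong variational sufficiency in general models of composite optimization, arXiv:2507.09522.
\bibitem{MTW25b} B. S. Mordukhovich, P. Tang, and C. Wang, Complete characterizations of well-posedness in parametric composite optimization, arXiv:2512.14124.
\bibitem{OM1} W. Ouyang and A. Milzarek, Variational properties of decomposable functions. Part I: Strict epi-calculus and applications, arXiv:2311.07267.
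\bibitem{OM2} W. Ouyang and A. Milzarek, Variational properties of decomposable functions. Part II: Strong second-order theory, arXiv:2311.07276.
\bibitem{OM3} W. Ouyang and A. Milzarek, From metric to strong metric regularity: A second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.
\bibitem{PR98} R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, \emph{SIAM J. Optim.} 8 (1998), 287--299.
\bibitem{QS93} L. Qi and J. Sun, A nonsmooth version of Newton's method, \emph{Math. Program.} 58 (1993), 353--367.
\bibitem{Rob80} S. M. Robinson, Strongly regular generalized equations, \emph{Math. Oper. Res.} 5 (1980), 43--62.
\bibitem{Rob92} S. M. Robinson, Normal maps induced by linear transformations, \emph{Math. Oper. Res.} 17 (1992), 691--714.
\bibitem{Roc23} R. T. Rockafellar, Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, \emph{Math. Program.} 198 (2023), 159--194.
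\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Sha03} A. Shapiro, On a class of nonsmooth composite functions, \emph{Math. Oper. Res.} 28 (2003), 677--692.
\bibitem{Sun06} D. Sun, The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications, \emph{Math. Oper. Res.} 31 (2006), 761--776.
\bibitem{TW24} P. Tang and C. Wang, Perturbation analysis of a class of composite optimization problems, arXiv:2401.10728.
\bibitem{Tib13} R. J. Tibshirani, The lasso problem and uniqueness, \emph{Electron. J. Stat.} 7 (2013), 1456--1490.
\bibitem{VDFPD} S. Vaiter, C. Deledalle, J. Fadili, G. Peyr\'e, and C. Dossal, The degrees of freedom of partly smooth regularizers, \emph{Ann. Inst. Statist. Math.} 69 (2017), 791--832.
\bibitem{Ver76} J.-L. Verdier, Stratifications de Whitney et th\'eor\`eme de Bertini--Sard, \emph{Invent. Math.} 36 (1976), 295--312.
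\end{thebibliography}
\end{document}
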